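# How much correlation can a latent differential network tolerate? Sharp incoherence thresholds and a cube-root limit

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2018) estimate an $s$-sparse difference of two latent precision matrices at the parametric rate from continuous, binary or mixed data. Their incoherence condition requires all latent correlations to be at most $1/(4s)$ in absolute value. We determine how far this can be relaxed when no lower bound on eigenvalues is assumed.

For networks of maximum degree $d$, the critical correlation has order $1/\max(d,\sqrt s)$. It is asymptotic to $1/(2\sqrt s)$ if $d=o(\sqrt s)$, and to $1/(2d)$ if $d/\sqrt s\to\infty$. In these two regimes the original estimator keeps its rates up to any fixed fraction of the threshold. Above the threshold no estimator is uniformly consistent, even from the latent Gaussian samples.

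If the shape of the network is known up to relabelling, and the largest eigenvalues and the $\ell_1$ norm of the difference are bounded, the best order over all shapes is $s^{-1/3}$. Projective planes attain it. On them the original estimator, with its prescribed tuning, already fails at order $s^{-5/12}$. Part A states the results and Part B proves them.

# Part A: Theoretical analysis

The nine theorems in the supplement of He et al. (2018) rest on one incoherence condition, labelled (C2), (B2) or (M2) according to the data type. We ask at what level of correlation uniform estimation actually becomes impossible.

We write $|\cdot|_1$ and $|\cdot|_\infty$ for elementwise norms, and $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_4$ for the Frobenius, operator and Schatten 4-norms. The all-ones vector and matrix are $\mathbf 1$ and $J$. Let $\Sigma^X,\Sigma^Y$ be positive definite $p\times p$ correlation matrices. Their *coherence* is the largest absolute off-diagonal entry of the two. The target is
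$$\Delta_0=(\Sigma^Y)^{-1}-(\Sigma^X)^{-1},\qquad\text{so that}\qquad \Sigma^X\Delta_0\Sigma^Y=\Sigma^X-\Sigma^Y .$$
For an edge $a=\{j,k\}$ or a loop $a=\{j\}$, let $B_a$ be the corresponding symmetric 0/1 matrix, and write $\Delta_0=\sum_a\theta_{0a}B_a$. The *network* is $T=\{a:\theta_{0a}\ne0\}$. A loop adds two to the degree of its vertex.

Independent latent samples of sizes $n_X,n_Y$ are drawn from $N(0,\Sigma^X)$ and $N(0,\Sigma^Y)$, and $n=\min(n_X,n_Y)$. Each coordinate is observed either through an unknown strictly increasing transformation, or as the indicator of exceeding an unknown threshold. The thresholds are bounded by a fixed constant.

The rank-based estimates $\widehat S^X,\widehat S^Y$ are symmetric, with unit diagonal and entries in $[-1,1]$. We use one published fact about them (Fan et al., 2017; He et al., 2018, supplement, Lemmas 3.6–3.8). If the coherence is at most $1/2$, the event
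$$\mathcal E=\Big\{\max\big(|\widehat S^X-\Sigma^X|_\infty,\ |\widehat S^Y-\Sigma^Y|_\infty\big)\le\varepsilon\Big\},\qquad \varepsilon=C_0\sqrt{\log p/n},$$
has probability at least $1-2/p$. Here $C_0$ depends only on the bound on the thresholds.

The estimator analysed in that supplement is $\widehat\Delta=\sum_a\widehat\theta_aB_a$, where
$$\widehat\theta\in\arg\min\{|\theta|_1:|G\theta-g|_\infty\le\lambda\},\tag{1}$$
$$G_{ab}=\operatorname{tr}(B_a\widehat S^XB_b\widehat S^Y),\qquad g_a=\operatorname{tr}\{B_a(\widehat S^X-\widehat S^Y)\}.$$

The *critical coherence* of a class of pairs $(\Sigma^X,\Sigma^Y)$ is the supremum of those $\mu\le1$ with the following property. For every fixed $p$, some estimator of $\Delta_0$ is consistent as $n\to\infty$, uniformly over the members of the class with coherence at most $\mu$. All results below hold for each of the three data types.

## 1 Theoretical properties under a degree constraint

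This section uses a single structural condition, with integers $1\le d\le s$. It restricts neither the eigenvalues nor $|\Delta_0|_1$.

**(D)** The network has at most $s$ elements and maximum degree at most $d$.

Let $\mu^*(s,d)$ be the critical coherence under (D), and put
$$\kappa(s,d)=\min\{2\sqrt s+4d,\ 2d+60\sqrt s\}.$$
The first theorem extends the guarantees for (1) up to coherence $1/\kappa(s,d)$.

**Theorem 1.1.** Let $0<\eta<1$. Assume (D), coherence at most $(1-\eta)/\kappa(s,d)$, and $\lambda\ge144\varepsilon/\eta$. On $\mathcal E$, every solution of (1) satisfies
$$|\widehat\Delta-\Delta_0|_\infty\le5\lambda,\qquad \|\widehat\Delta-\Delta_0\|_{\rm F}\le10\sqrt s\,\lambda .$$
If all nonzero entries of $\Delta_0$ exceed $10\lambda$ in absolute value, thresholding at $5\lambda$ recovers all signs.

The next theorem gives the obstructions.

**Theorem 1.2.** Fix $M>0$ and one of the following settings.

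(a) $q\ge19$ is a prime with $q\equiv3\pmod 4$, $F$ is a matching with $q-1$ edges, $\mu=1/(2\sqrt q-5)$, and $p\ge2(q-1)$.

(b) $F$ is a star with $d$ edges, $\mu=1/(2d-1)$, and $p\ge2d+1$.

There is $\beta>0$, depending only on $F$ and $M$, such that for all $n_X,n_Y$ and all $\zeta>0$ there are two pairs $(\Sigma^X,\Sigma^Y)$ with these properties:

- Both have coherence at most $\mu$, eigenvalues at most 3, and $|\Delta_0|_1\le M$.
- Their networks are edge-disjoint copies of $F$, with all nonzero entries at least $\beta$ in absolute value.
- The laws of their latent samples are within total variation distance $\zeta$.

Consequently, under one of the two pairs, any given estimator has elementwise error at least $\beta/2$ with probability at least $(1-\zeta)/2$.

The signal $\beta$ does not shrink with the sample size. Instead the correlation matrices approach singularity, in directions that hide the difference between the two networks.

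**Corollary 1.3.** As $s\to\infty$, uniformly in $1\le d\le s$,
$$\max\{2d-1,\ (2-o(1))\sqrt s\}\le\frac1{\mu^*(s,d)}\le\kappa(s,d).$$
Thus $\mu^*(s,d)\asymp1/\max(d,\sqrt s)$, and
$$\mu^*(s,d)\sim\frac1{2\sqrt s}\ \text{ if }\ \frac d{\sqrt s}\to0,\qquad \mu^*(s,d)\sim\frac1{2d}\ \text{ if }\ \frac d{\sqrt s}\to\infty .$$
If $s+1\ge19$ is a prime congruent to 3 modulo 4, then $2\sqrt s-5\le1/\mu^*(s,1)\le2\sqrt s+4$.

Asymptotically, the bound $1/(4s)$ can therefore be relaxed by exactly a factor of 2 when degrees are unrestricted. For bounded degree it can be relaxed by exactly a factor of $2\sqrt s$.

The order $1/s$ comes from Zhao et al. (2014). Yuan et al. (2017) use a weaker irrepresentability condition, which they verify under coherence of order $1/s$; their error constants depend on $s$. The lower bounds of Gangrade et al. (2017) and Zhao et al. (2024) concern sample sizes and rates. To our knowledge the critical coherence had not been determined.

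Several ingredients are classical. The star example adapts the sharpness of the bound $1/(2d-1)$ for sparse vectors (Donoho and Huo, 2001; Cai et al., 2010). Theorem 1.1 combines an exact recovery condition (Tropp, 2004) with a duality argument for the Dantzig selector (compare Gai et al., 2013). The squaring of coherence for diagonal unknowns appears in Pal and Vaidyanathan (2015). Dasarathy et al. (2013) showed that bounded degree helps with random Kronecker sketches. The sharp constant in Theorem 1.2(a) comes from a modification of the matrices of Paley (1933).

## 2 Theoretical properties for a network of given shape

Stars and matchings are the two obstructions in Section 1, so a graph containing neither a large star nor a large matching may tolerate more correlation. Let $H$ be a simple graph with $s$ edges and $m$ vertices, none isolated. Fix $K\ge3$ and $M>0$.

**(H1)** The network is contained in a copy of $H$ on $\{1,\dots,p\}$, with loops allowed at the vertices of that copy. The position of the copy is unknown.

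**(H2)** The eigenvalues of $\Sigma^X$ and $\Sigma^Y$ are at most $K$, and $|\Delta_0|_1\le M$.

Let $\mu^*(H)$ be the critical coherence under (H1) and (H2). Let $\widetilde\Delta$ minimize
$$|\widehat S^XV\widehat S^Y-\widehat S^X+\widehat S^Y|_\infty$$
over symmetric $V$ with $|V|_1\le M$ and support as in (H1).

**Theorem 2.1.** Suppose $H$ has maximum degree $d$, and any two vertices have at most $\ell$ common neighbours, where $\ell\ge1$. Assume (H1), (H2), and coherence at most $1/(12d+144K\sqrt{\ell m})$. Then on $\mathcal E$,
$$\|\widetilde\Delta-\Delta_0\|_{\rm F}\le23(M+1)\sqrt s\,\varepsilon .$$

For bounded $\ell$, the number of vertices has replaced the number of edges in the coherence condition. This gives the largest improvement that any shape permits.

**Theorem 2.2.** Under (H1) and (H2), the following hold.

(a) Uniformly over graphs $H$ with $s$ edges, $\mu^*(H)\le(1+o(1))/(2s^{1/3})$ as $s\to\infty$.

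(b) If $H$ is regular and any two vertices have at most $\ell$ common neighbours, then $\mu^*(H)\asymp m^{-1/2}$. The constants depend only on $K$ and $\ell$.

(c) If $H$ is the point–line incidence graph of a finite projective plane, then $\mu^*(H)\asymp s^{-1/3}$. The constants depend only on $K$.

Estimator (1), with the tuning prescribed by He et al. (2018), cannot reach this limit.

**Theorem 2.3.** Let $H$ be the incidence graph of the projective plane over $\mathbb F_q$, with $q\ge5$ prime, and let $p$ be sufficiently large in terms of $q$. There is $\beta>0$, depending only on $q$ and $M$, with the following property. For all $n_X,n_Y$, some pair satisfying (H1) and (H2) has coherence at most $Cs^{-5/12}$ and
$$|\widehat\Delta-\Delta_0|_\infty\ge\beta\quad\text{on }\mathcal E,\quad\text{for every }\lambda\ge(4M+5)\varepsilon .$$
Here $C$ is an absolute constant.

The coherence of a Kronecker product equals the larger coherence of its factors (Jokar and Mehrmann, 2009). Applying vector results to it therefore gives only the order $1/s$. Theorem 2.1 uses instead a fourth-moment bound for matrices whose row supports overlap little. That device is familiar from lacunary matrices (Harcharras et al., 2001) and design matrices (Barak et al., 2011).

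**Remark 2.4.** We do not determine the leading constant of $\mu^*(s,d)$ when $d\asymp\sqrt s$. The estimator $\widetilde\Delta$ is an exhaustive search. We do not know whether the order $s^{-1/3}$ can be reached in polynomial time, or without the eigenvalue bound $K$.

# Part B: Proofs of the main theorems

We begin with three lemmas. Throughout, $|a|=1$ for a loop and $|a|=2$ for an edge.

**Lemma 3.1.** Let $T$ satisfy (D), and let $\nu\kappa(s,d)\le1-\gamma$ with $\gamma>0$. Form $G$ from two symmetric matrices with unit diagonal and off-diagonal entries at most $\nu$ in absolute value. There is $U\supseteq T$ with $|U|\le2s$ such that every $u$ supported on $U$ satisfies
$$\max_b|b||u_b|\le4z,\qquad |(Gu)_{U^c}|_\infty\le(1-\gamma)z,\qquad\text{where } z=|(Gu)_U|_\infty .$$

*Proof.* Expand both matrices about the identity. Since $|B_aB_b|_1=|a\cap b|$ and $|B_a|_1=|a|\le2$,
$$\big|G_{ab}-|a|\,1\{a=b\}\big|\le2\nu|a\cap b|+2\nu^2|b|.\tag{2}$$
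Put $v_b=|b|u_b$ and $h=Gu-v$. For any set $T'$ we have $\deg_{T'}(j)=\sum_{b\in T',\,b\ni j}2/|b|$. So the coordinates in $T'$ contribute to $|h_a|$ at most
$$\Big(\nu\sum_{j\in a}\deg_{T'}(j)+2\nu^2|T'|\Big)\max_{b\in T'}|v_b|.\tag{3}$$
Write $x=d\nu$ and $y=\sqrt s\,\nu$.

Suppose first that $4x+2y\le1-\gamma$, and take $U=T$. By (3),
$$|h|_\infty\le(2x+2y^2)|v|_\infty\le\tfrac12(1-\gamma)|v|_\infty .$$
Hence $|v|_\infty\le2z$ and $|h|_\infty\le(1-\gamma)z$, which gives both claims.

Otherwise $2x+60y\le1-\gamma$. Call a vertex a hub if its degree exceeds $2\sqrt s$. There are at most $\sqrt s$ hubs. Let $T_2$ consist of all edges and loops on the hubs, so $|T_2|\le s$ and its degrees are at most $2\sqrt s$. Take $U=T\cup T_2$, and set $\alpha=\max_{b\notin T_2}|v_b|$ and $\omega=|v|_\infty$.

By (3), $T_2$ contributes at most $5y\omega$ to any $|h_a|$. The set $T\setminus T_2$ contributes at most $(2x+y)\alpha\le\alpha$. If $a\notin T_2$, then $a$ contains a non-hub, and this last bound improves to $(x+3y)\alpha\le\alpha/2$. Therefore
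$$\omega\le z+\alpha+5y\omega,\qquad \alpha\le z+\alpha/2+5y\omega .$$
As $y\le1/60$, we get $\omega\le4z$ and $\alpha\le(2+40y)z$. Finally, for $a\notin U$,
$$|(Gu)_a|\le\{(x+3y)(2+40y)+20y\}z\le(2x+46y)z\le(1-\gamma)z.\qquad\square$$

**Lemma 3.2.** Let $q\ge19$ be a prime with $q\equiv3\pmod4$. Index coordinates by $\mathbb F_q\setminus\{0\}$, and let $P$ be the permutation matrix of $x\mapsto-x$. There is a symmetric matrix $E$ with
$$E^2=I,\qquad EP=-PE,\qquad E_{x,-x}=0,\qquad |E|_\infty\le1/(\sqrt q-2).$$

*Proof.* Let $\chi$ be the quadratic character, so that $\chi(0)=0$ and $\chi(-1)=-1$. Put $C_{xy}=\chi(x+y)$ and $c_x=\chi(x)$. The standard identities
$$\sum_{z\in\mathbb F_q}\chi(z)=0,\qquad \sum_{z\in\mathbb F_q}\chi(x+z)\chi(y+z)=q\,1\{x=y\}-1$$
give $C\mathbf 1=-c$, $Cc=-\mathbf 1$ and $C^2=qI-\mathbf 1\mathbf 1^\top-cc^\top$. Define
$$E=\frac1{\sqrt q}\Big(C-\frac{\mathbf 1c^\top+c\mathbf 1^\top}{\sqrt q+1}\Big).$$
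The vectors $\mathbf 1$ and $c$ are orthogonal with squared length $q-1$. Hence $E\mathbf 1=-c$ and $Ec=-\mathbf 1$. On their orthogonal complement, $E^2=C^2/q=I$. Oddness of $\chi$ gives $PEP=-E$ and $E_{x,-x}=0$. Finally,
$$|E|_\infty\le\frac{\sqrt q+3}{\sqrt q(\sqrt q+1)}\le\frac1{\sqrt q-2}.\qquad\square$$

**Lemma 3.3.** Let $H$ be as in Theorem 2.1, and let $W$ be a difference of two symmetric matrices, each supported as in (H1). If $\Sigma^X,\Sigma^Y$ have coherence at most $\mu$ and eigenvalues at most $K$, then
$$\big|\operatorname{tr}(W\Sigma^XW\Sigma^Y)-\|W\|_{\rm F}^2\big|\le(6d+72K\sqrt{\ell m})\,\mu\|W\|_{\rm F}^2 .$$

*Proof.* Restrict all matrices to the indices of the nonzero rows of $W$, of which there are at most $2m$. Write $\Sigma^X=I+E$ and $\Sigma^Y=I+F$. Both $E$ and $F$ have entries at most $\mu$ in absolute value and operator norm at most $K$.

Each row $W_j$ has at most $2d+1\le3d$ nonzero entries. Hence
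$$|\operatorname{tr}(WEW)|\le\mu\sum_j|W_j|_1^2\le3d\mu\|W\|_{\rm F}^2,$$
and likewise for $F$. It remains to bound $\operatorname{tr}(WEWF)$.

Let $Q$ be any matrix supported within the support of $W$, with row and column sums of squares $r_j$ and $c_k$. Split its entries into three matrices, one diagonal and one on each copy of $H$. In each piece $Z$, two distinct rows share at most $\ell$ nonzero positions. By Cauchy–Schwarz,
$$\|Z\|_4^4=\sum_{j,l}\langle Z_j,Z_l\rangle^2\le\sum_jr_j^2+\ell\sum_kc_k^2 .$$
The triangle inequality now gives
$$\|Q\|_4^2\le9\Big\{\ell\Big(\sum_jr_j^2+\sum_kc_k^2\Big)\Big\}^{1/2}.\tag{4}$$

Order the indices so that the Euclidean row norms $\rho_j$ of $W$ are nonincreasing, and put $R=\operatorname{diag}(\rho_j)$. Write $W=L+L^\top$ with $L$ upper triangular. Then $L_{jk}\neq0$ implies $\rho_j\ge\rho_k$. Thus $Q_1=R^{-1}L$ has $r_j,c_k\le1$, while $Q_2=R^{-1/2}L$ has $r_j\le\rho_j$ and $c_k\le\rho_k$. By (4),
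$$\|Q_1\|_4^2\le18\sqrt{\ell m},\qquad \|Q_2\|_4^2\le9\sqrt{2\ell}\,\|W\|_{\rm F}.$$
Also $\|RER\|_{\rm F}\le\mu\|W\|_{\rm F}^2$, and
$$\|ER^{1/2}\|_4^4=\operatorname{tr}\{(E^2R)^2\}\le K^2\|ER\|_{\rm F}^2\le2mK^2\mu^2\|W\|_{\rm F}^2 .$$
The same bounds hold for $F$. Hölder's inequality for Schatten norms yields
$$|\operatorname{tr}(L^\top ELF)|=|\operatorname{tr}(Q_1^\top RERQ_1F)|\le\|Q_1\|_4^2\|RER\|_{\rm F}\|F\|_{\rm op},$$
$$|\operatorname{tr}(LELF)|=|\operatorname{tr}(Q_2ER^{1/2}Q_2FR^{1/2})|\le\|Q_2\|_4^2\|ER^{1/2}\|_4\|FR^{1/2}\|_4 .$$
Each right side is at most $18K\sqrt{\ell m}\,\mu\|W\|_{\rm F}^2$. The other two terms of $\operatorname{tr}(WEWF)$ follow by exchanging $E$ and $F$ in the first display and transposing in the second. $\square$

### Proof of Theorem 1.1

Put $\mu=(1-\eta)/\kappa(s,d)$ and $\gamma=\eta/2$. The population versions $G^0,g^0$ of $G,g$ satisfy $G^0\theta_0=g^0$ and $|g^0|_\infty\le4\mu$. Lemma 3.1 gives
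$$\max_b|b||\theta_{0b}|\le16\mu.\tag{5}$$

Suppose $\varepsilon>\gamma\mu$. Then $|g|_\infty\le4(\mu+\varepsilon)\le\lambda$, so $\widehat\theta=0$. By (5), $|\theta_0|_\infty\le\lambda$, and both error bounds hold.

Now suppose $\varepsilon\le\gamma\mu$, and set $\nu=\mu+\varepsilon$. Then $\nu\kappa(s,d)\le1-\gamma$, so Lemma 3.1 applies to $G$ and supplies a set $U$. Moreover $d\nu\le1/2$ and $s\nu^2\le1/4$. The expansion behind (2) gives
$$|G_{ab}-G^0_{ab}|\le2\varepsilon|a\cap b|+4\nu\varepsilon|b|.$$
Together with (5), this implies
$$|G\theta_0-g|_\infty\le16\mu(2d+4s\nu)\varepsilon+4\varepsilon\le36\varepsilon\le\gamma\lambda/2.\tag{6}$$

Let $\bar\theta$ minimize $|\theta|_1$ over vectors supported on $U$ with $|(G\theta-g)_U|_\infty\le\lambda$. This program is feasible by (6). Lemma 3.1, applied to $\bar\theta-\theta_0$, gives
$$|(G\bar\theta-g)_{U^c}|_\infty\le(1-\gamma)(1+\gamma/2)\lambda+\gamma\lambda/2\le\lambda .$$
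So $\bar\theta$ is feasible for (1).

Since $G$ is symmetric, linear programming duality provides $u$ supported on $U$ with $|(Gu)_U|_\infty\le1$ and $|\bar\theta|_1=u^\top g-\lambda|u|_1$. Lemma 3.1 gives $|(Gu)_{U^c}|_\infty\le1-\gamma$. For any solution of (1),
$$|\widehat\theta|_1\le|\bar\theta|_1\le u^\top G\widehat\theta\le|\widehat\theta|_1-\gamma|\widehat\theta_{U^c}|_1 .$$
Thus $\widehat\theta$ is supported on $U$. A last application of the lemma gives $|\widehat\theta-\theta_0|_\infty\le4(1+\gamma/2)\lambda\le5\lambda$.

The error matrix has at most $4s$ nonzero entries, which gives the Frobenius bound. Sign recovery follows from the elementwise bound. $\square$

### Proof of Theorem 1.2

We construct two hypotheses, labelled $+$ and $-$. Any unused coordinates are independent standard normal variables.

**(a)** Take $E,P$ from Lemma 3.2. Put $N=q-1$ and $e=1/(\sqrt q-2)\le1/2$. On $\mathbb R^2$ let $\Pi_+=J/2$ and $\Pi_-=I-J/2$.

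Fix $0<b\le e/2$ so small that $t=2b/(1-b^2)$ satisfies $5Nt/2\le M$. For $0<a<b$, define $r\in(0,1)$ by $1-r^2-a^2=2a/t$. For signs $\sigma,\tau$, set
$$V_{\sigma,\tau}=(I+rE+\sigma aP)\otimes\Pi_++(I+\tau bP)\otimes\Pi_- .$$
Anticommutation gives $(rE+\sigma aP)^2=(r^2+a^2)I$. Hence $V_{\sigma,\tau}$ has eigenvalues in $(0,2)$, and
$$V_{\sigma,\tau}^{-1}=\frac t{2a}(I-rE-\sigma aP)\otimes\Pi_++\frac{I-\tau bP}{1-b^2}\otimes\Pi_- .$$

Under hypothesis $\sigma$, give $X$ the covariance $V_{\sigma,+}$ and $Y$ the covariance $V_{-\sigma,-}$. The precision difference is $tP\otimes(\Pi_-+\sigma\Pi_+)$, that is,
$$tP\otimes\begin{pmatrix}1&0\\0&1\end{pmatrix}\qquad\text{or}\qquad-tP\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
These are edge-disjoint matchings with $N$ edges each.

To pass to correlation matrices, write
$$V_{\sigma,\tau}=I+rE\otimes\Pi_++P\otimes(\sigma a\Pi_++\tau b\Pi_-).$$
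The last two terms have disjoint supports and entries at most $e/2$ in absolute value. All four matrices have the same diagonal $\Lambda$, with entries in $[1-e/2,1+e/2]$. Conjugating by $\Lambda^{-1/2}$ therefore gives correlation matrices with the same networks. Their eigenvalues are at most $8/3$, and their coherence is at most
$$\frac{e/2}{1-e/2}=\frac1{2\sqrt q-5}.$$
The nonzero entries of $\Delta_0$ have absolute values in $[3t/4,5t/4]$. So $|\Delta_0|_1\le M$, and we take $\beta=3t/4$.

Since $\operatorname{tr}E=\operatorname{tr}P=\operatorname{tr}(EP)=0$, the four determinants agree. For one observation in either group, the Kullback–Leibler divergence between the hypotheses is
$$\frac12\cdot\frac t{2a}\operatorname{tr}\{(I-rE+aP)\,2aP\}=\frac{Nat}2 .$$
Let $a\to0$ with $t,n_X,n_Y$ fixed. Pinsker's inequality gives the total variation claim.

**(b)** For $0<a<1$, let $B$ be the $2d\times2d$ correlation matrix with all off-diagonal entries equal to $-(1-a)/(2d-1)$. Then $B\mathbf 1=a\mathbf 1$, and its eigenvalues lie in $(0,2)$.

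Fix $0<t\le\min\{1/(2d),M/(6d)\}$, and put $v_+=t(\mathbf 1_d,0)$ and $v_-=-t(0,\mathbf 1_d)$. The number $w^2=1-v_\pm^\top Bv_\pm$ does not depend on the sign and lies in $[3/4,1]$. Let $Z\sim N(0,B)$ and $\xi\sim N(0,1)$ be independent. Under hypothesis $\sigma$, the two groups have the laws of
$$(v_\sigma^\top Z+w\xi,\ Z)\qquad\text{and}\qquad(-v_\sigma^\top Z+w\xi,\ Z).$$

All variances equal one. Since $|Bv_\sigma|_\infty\le t$, the coherence is at most $1/(2d-1)$. The eigenvalues are at most $1+\|B\|_{\rm op}\le3$.

The precision matrices differ only between the first coordinate and $Z$, where the difference is $2v_\sigma/w^2$. This gives edge-disjoint stars with $|\Delta_0|_1\le M$ and $\beta=2t$. The divergence per observation is
$$\frac{(v_+-v_-)^\top B(v_+-v_-)}{2w^2}=\frac{dt^2a}{w^2},$$
and we again let $a\to0$.

In both settings the two targets are at least $\beta$ apart in $|\cdot|_\infty$. The two probabilities of an error of at least $\beta/2$ therefore sum to at least $1-\zeta$. Applying common transformations or thresholds cannot increase total variation, so this holds for all three data types. $\square$

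### Proof of Corollary 1.3

Theorem 1.1 gives $\mu^*(s,d)\ge1/\kappa(s,d)$. To make the failure probability vanish at fixed $p$, append $n$ independent coordinates to both samples. This changes neither the coherence nor the network, and it replaces $p$ by $p+n$ in $\mathcal E$.

For the other direction, apply Theorem 1.2(b), and Theorem 1.2(a) with the largest admissible prime $q\le s+1$. The prime number theorem for arithmetic progressions gives $q\sim s$. For the last claim, take $q=s+1$. $\square$

### Proof of Theorem 2.1

On $\mathcal E$, every $V$ with $|V|_1\le M$ satisfies
$$\big|(\widehat S^XV\widehat S^Y-\widehat S^X+\widehat S^Y)-\Sigma^X(V-\Delta_0)\Sigma^Y\big|_\infty\le2(M+1)\varepsilon.\tag{7}$$
Put $W=\widetilde\Delta-\Delta_0$. Since $\Delta_0$ is a candidate in the minimization, (7) gives $|\Sigma^XW\Sigma^Y|_\infty\le4(M+1)\varepsilon$. The matrix $W$ has at most $2(2s+m)\le8s$ nonzero entries. By Lemma 3.3,
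$$\tfrac12\|W\|_{\rm F}^2\le\operatorname{tr}(W\Sigma^XW\Sigma^Y)\le4(M+1)\varepsilon\sqrt{8s}\,\|W\|_{\rm F}.$$
The claim follows because $8\sqrt8<23$. $\square$

### Proof of Theorem 2.2

If $H$ contains the graph $F$ of Theorem 1.2, then for large $p$ both pairs constructed there satisfy (H1) and (H2). Let $d$ be the maximum degree of $H$. By Vizing (1964), the edges of $H$ split into $d+1$ matchings, so one matching has at least $s/(d+1)$ edges.

(a) If $d+1\ge s^{1/3}$, apply Theorem 1.2(b). Otherwise there is a matching with at least $s^{2/3}$ edges, and we apply Theorem 1.2(a) with $q\sim s^{2/3}$.

(b) A regular $H$ has a matching with at least $md/\{2(d+1)\}\ge m/4$ edges. Theorem 1.2(a) then gives $\mu^*(H)=O(m^{-1/2})$.

Counting paths of length two from a vertex gives $d(d-1)\le\ell(m-1)$, so $d\le2\sqrt{\ell m}$. Theorem 2.1, with coordinates appended as in the proof of Corollary 1.3, gives the reverse bound.

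(c) A plane of order $q$ has $m=2(q^2+q+1)$, $d=q+1$, $\ell=1$ and $s=md/2$. Apply (b). $\square$

### Proof of Theorem 2.3

Put $N=q^2+q+1$, so $s=N(q+1)$. The incidence matrix $D$ satisfies $DD^\top=qI+J$, and it can be taken circulant (Singer, 1938).

Let $U$ be the real Fourier basis, with constant first column. Set $S=\operatorname{diag}(q+1,\sqrt q,\dots,\sqrt q)$ and $V=D^\top US^{-1}$. Then $D=USV^\top$ is a singular value decomposition. A circulant matrix preserves each frequency, so the columns of $V$ are also unit-length sinusoids. Hence $|U|_\infty,|V|_\infty\le\sqrt{2/N}$.

Let $k=\lfloor\sqrt q/2\rfloor$, and define
$$A=\begin{pmatrix}0&D\\D^\top&0\end{pmatrix},\qquad Z=\begin{pmatrix}U&0\\0&V\end{pmatrix}\otimes\frac{\mathbf 1_k^\top}{\sqrt k}.$$
Then $ZZ^\top=I$ and $|Z|_\infty\le\sqrt{2/(Nk)}$. Cauchy–Schwarz gives $\operatorname{tr}S\le N\sqrt{q+1}$, so
$$Z^\top AZ=\begin{pmatrix}0&S\\S&0\end{pmatrix}\otimes\frac{J_k}k,\qquad |Z^\top AZ|_1=2k\operatorname{tr}S\le s.\tag{8}$$

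Consider a Gaussian vector $(x,y)$. Let $x\sim N(0,(I-tA)^{-1})$ in the first group and $x\sim N(0,(I+tA)^{-1})$ in the second. In both groups let
$$y\mid x\sim N(rZ^\top x,\ I-r^2Z^\top Z),\qquad 0<r<1 .$$
The precision difference is $2tA\oplus0$. Changing the signs of the second halves of $x$ and $y$ exchanges the two laws. So their covariances have a common diagonal $\Lambda$. After standardization,
$$\Delta_0=\Lambda^{1/2}(2tA\oplus0)\Lambda^{1/2}.$$

As $t\to0$, both covariances converge, uniformly in $r$, to $\left(\begin{smallmatrix}I&rZ\\rZ^\top&I\end{smallmatrix}\right)$. Fix $t>0$ so small that, for every $r$, the entries of $\Lambda$ lie in $[0.9,1.1]$, (H2) holds, and the coherence is at most $2/\sqrt{Nk}$. This last quantity is below $1/2$ and has order $s^{-5/12}$.

Now put
$$\Delta'=\Lambda^{1/2}(0\oplus2tZ^\top AZ)\Lambda^{1/2}.$$
By (8), $\Delta'$ has zero diagonal and $|\Delta'|_1\le2.2ts\le|\Delta_0|_1\le M$. Its coefficient vector $\theta'$ therefore has $|\theta'|_1\le1.1ts$.

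At $r=1$ both laws are supported on the subspace $x=Zy$. On that subspace the bilinear forms $A\oplus0$ and $0\oplus Z^\top AZ$ coincide. Hence $\Sigma^X(\Delta'-\Delta_0)\Sigma^Y\to0$ as $r\to1$. Choose $r<1$ so that this matrix has entries at most $\varepsilon/2$ in absolute value, and add independent coordinates to reach dimension $p$.

By (7), on $\mathcal E$ we have $|G\theta'-g|_\infty\le(4M+5)\varepsilon\le\lambda$. Thus $|\widehat\theta|_1\le1.1ts$, and some edge $a$ of $H$ has $|\widehat\theta_a|\le1.1t$. Every edge of $H$ has $\theta_{0a}\ge1.8t$. The theorem follows with $\beta=0.7t$. $\square$
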